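# Large Scale Mixed-Integer Optimization: from Duality Gaps to Matching Hardness Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper concerns mixed integer programs in which many subsystems share $m$ coupling constraints. We ask whether any efficient method has a better worst-case guarantee than Lagrangian duality. We prove that every instance with a duality gap can be turned into NP-hard instances that are built from the same subsystems and have nearly the same gap per constraint. Assume P ≠ NP, and let $m$ and the coupling coefficients be part of the input. Then, for every family of subsystems with uniformly bounded integer parts, the smallest error per constraint with which the optimal value can be estimated in polynomial time equals the worst duality gap per constraint. For packing problems, subsystems with scalar outputs and piecewise linear costs, we compute this constant and attain it by primal recovery. In particular, the known loss of one subsystem's reward per constraint cannot be reduced by any constant factor, even on instances of the partial shipment problem whose duality gap is zero.**

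## I. Introduction

The subject of this paper is the class of programs

$$\left\{\begin{array}{ll} \underset{x}{\text{minimize}} & \sum_{i\in I} c_i^\top x_i \\ \text{subject to} & \sum_{i\in I} H_i x_i \leq b \\ & x_i \in X_i \qquad \forall i \in I, \end{array}\right. \tag{$\mathcal P$}$$

where $b\in\mathbb R^m$ and each *subsystem* is described by a set

$$X_i=\{x\in\mathbb R^{r_i}\times\mathbb Z^{z_i}\mid A_ix\le d_i\}.$$

Such models arise when many units with discrete decisions draw on a few shared resources. Examples are generators meeting a load [6] and customers served from a common inventory [25].

Pricing the resources separates $\mathcal P$, and the resulting error does not grow with $|I|$. Vujanic, Mohajerin Esfahani, Goulart and Morari [25] consider *packing* instances, in which $0\in X_i$ and $H_ix_i\ge0$ on $X_i$. From the dual they recover a feasible point within $(m+1)\gamma$ of the optimum, where

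$$\gamma=\max_{i\in I}\max_{x_i\in X_i}(-c_i^\top x_i)$$

is the largest reward of a subsystem. (We read their bound (8) with this sign.) The factor $m+1$ can be lowered to $m$.

Simple examples show that the duality gap can approach $m\gamma$. Those examples are easy to solve by other means, so they leave open whether cuts, stronger relaxations or an entirely different algorithm could guarantee more. We show that no polynomial-time method can improve on $m\gamma$ by a constant factor unless P = NP. We also show that the duality gap is the barrier for every other family of subsystems.

### *Previous Results and Current Contribution*

Gap estimates based on the Shapley–Folkman theorem go back to [2], [6]. They were refined in [24], [7], [19] and, for smooth problems, in [12]. Recovery methods with related guarantees appear in [25], [26], [10], [13]. Tightness results in this literature, such as that of [24], concern the gap of the relaxation. They do not constrain other algorithms.

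On the complexity side, adding a relation that is not essentially convex to linear programming makes exact solution NP-hard [8]. Multiplicative inapproximability is known for quadratic and packing programs [5], [11]. For the additive error, the best lower bound we know of for packing is $\lfloor m/2\rfloor\gamma$. It follows by placing hard two-constraint knapsack instances [18, Sec. 9.4] side by side. That argument needs exponentially large coefficients and fails once small constraint violations are allowed. Indeed, for fixed $m$ and pure integer programs, a small violation allows the optimal cost to be reached in polynomial time [9].

The model for our result is Raghavendra's theorem [22], which converts gaps of a semidefinite relaxation of constraint satisfaction problems into hardness. See [20] for a linear programming counterpart. Both assume the Unique Games Conjecture, whereas we need only P ≠ NP. Our reduction uses the standard combination of label cover and the long code [4]. The contrast between consistent and scattered labels that it exploits is that of Feige's partition systems [14], which have also been used for convex congestion costs [16].

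The contributions are as follows.

- Any duality gap, including one that survives a given constraint violation, is converted into NP-hardness with nearly the same gap per constraint (Theorem 1).
- Under natural closure conditions, every error bound achieved by a polynomial-time algorithm is also a bound on the duality gap, unless P = NP (Theorems 2 and 3).
- For several standard models, including partial shipments, the optimal error per constraint is computed and attained by a feasible solution (Theorems 4 and 5).

Section II states the conversion theorem and describes the construction. Section III derives optimal guarantees, and Section IV treats the supply chain model. The proofs are in the Appendix.

*Notation*

All data are rational, the polyhedra $\{A_ix\le d_i\}$ are bounded, and the $X_i$ are nonempty. Thus $\operatorname{conv}(X_i)$ is a rational polytope with vertices in $X_i$. We abbreviate $X=\prod_iX_i$, $Hx=\sum_iH_ix_i$ and $c^\top x=\sum_ic_i^\top x_i$. For a rational *tolerance* $\delta\ge0$, $J^\star_{\mathcal P}(\delta)$ is the optimal value with $b$ replaced by $b+\delta\mathbf 1$, and $J^\star_{\mathcal P}=J^\star_{\mathcal P}(0)$. Infeasible problems have value $+\infty$. Vector inequalities are componentwise, and $\|\cdot\|$ is the Euclidean norm.

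## II. Converting a duality gap of $\mathcal P$ into hardness

The dual of $\mathcal P$ is

$$\sup_{\lambda\ge0}\ -\lambda^\top b+\sum_{i\in I}\min_{x_i\in X_i}\big(c_i^\top x_i+\lambda^\top H_ix_i\big). \tag{$\mathcal D$}$$

Its value $J^\star_{\mathcal D}$ equals that of the linear program $\mathcal P_{\rm LP}$ obtained by replacing each $X_i$ with $\operatorname{conv}(X_i)$ [15]. We consider only instances for which $\mathcal P_{\rm LP}$ is feasible, so the supremum is finite and attained. We write

$$\Gamma_\delta(\mathcal P)=J^\star_{\mathcal P}(\delta)-J^\star_{\mathcal D}.$$

The usual duality gap is $\Gamma_0$. An example shows how a harmless gap can become an intractable one.

*Example 1:* Minimize $-x$ subject to $x\le1-1/q$ and $x\in\{0,1\}$, for an integer $q\ge2$. The gap is $1-1/q$. Independent copies have the same gap per constraint, and the cuts $x_\tau\le0$ close it.

Now connect $T$ copies through a costless continuous subsystem:

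$$x_\tau+y_\tau\le1-1/q\quad(\tau=1,\dots,T),\qquad y\in Y.$$

Here $Y$ is a nonempty polytope in $[-1/q,\,1-1/q]^T$ on which $\sum_\tau y_\tau=0$. It only moves resources between the copies, and the dual value is unchanged. If $Y$ contains a corner of the box, the gap is zero. If every point of $Y$ has most coordinates near zero, almost the whole gap remains. We will see that telling these cases apart is NP-hard.

### A. Two ways of replicating an instance

Fix an instance $\mathcal P_0$ with $k$ coupling constraints.

*Definition 1:* A *$T$-fold lift* of $\mathcal P_0$ consists of $T$ copies of $\mathcal P_0$, each with its own subsystems and its own $k$ constraints, together with additional subsystems that have zero cost and no integer variables. The additional subsystems may enter any constraint, but the dual value must be $T$ times that of $\mathcal P_0$.

*Definition 2:* An instance is *assembled from* $\mathcal P_0$ if each of its subsystems has the set $X_i$ and cost $c_i$ of some subsystem $i$ of $\mathcal P_0$, and each row of its coupling matrix is a row of $H_i$ multiplied by a number in $[0,1]$.

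Assembling introduces no new kind of subsystem. In particular, it preserves the packing property and does not increase $\gamma$.

*Theorem 1 (gaps are hard):* Let $\delta\ge0$ and $\alpha>0$ be rational, with $\alpha k<\Gamma_\delta(\mathcal P_0)$. Even when $J^\star_{\mathcal D}$ is given, it is NP-hard to distinguish

$$\Gamma_0(\mathcal P)=0\qquad\text{from}\qquad\Gamma_\delta(\mathcal P)>\alpha m \tag{1}$$

in each of the following classes:

(a) the lifts of $\mathcal P_0$;

(b) the instances assembled from $\mathcal P_0$. Here one may also require either $|I|=O(m)$, or $|I|\ge m^C$ for any fixed $C$.

Suppose further that the Exponential Time Hypothesis holds, and let $\varepsilon\in(0,1)$. Then in neither class can (1) be decided in time $2^{m^{1-\varepsilon}}$ times a polynomial in the input size. In class (b) it cannot be decided in polynomial time even when $|I|\ge2^{m^{1-\varepsilon}}$.

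*Proof:* See Appendix A. ∎

Apply part (b) to the single item of Example 1, with right-hand side slightly below $1-\delta$. This gives the following.

*Corollary 1:* Let $0<\alpha<1-\delta$. Deciding (1) is NP-hard for knapsack instances with $X_i=\{0,1\}$, $c_i=-1$ and coupling coefficients in $[0,1]$.

*Remark 1:* The NP-hardness does not come from large numbers. In (b), with $|I|=O(m)$, all coefficients belong to a fixed finite set, and every row and column has boundedly many nonzeros. These bounds depend on $\mathcal P_0$, $\delta$ and $\alpha$. The theorem does not cover fixed $m$, or a sparsity pattern prescribed in advance.

### B. Averaging construction

An optimizer of the convexification of $\mathcal P_0$ is an average of points of $X$. These fit resource vectors $b^1,\dots,b^q$ whose mean is $b$. If each copy of $\mathcal P_0$ receives one of the $b^l$, in equal proportions, the gap disappears. If most copies receive approximately $b$, it persists. We let a label cover instance decide which is possible.

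A *label cover instance* is a bipartite multigraph $(U,V,E)$ without isolated vertices, a finite alphabet $\mathcal A$, and a map $\pi_e:\mathcal A\to\mathcal A$ for each edge. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

Let $b^1,\dots,b^q\in\mathbb Q^k$ have mean $b$. Let $\hat b$ and $\check b$ be their componentwise maximum and minimum, and put $B=\|\hat b-\check b\|$. Index the copies by pairs $\tau=(e,z)$ with $e\in E$ and $z:\mathcal A\to\{1,\dots,q\}$. There are $T=|E|q^{|\mathcal A|}$ copies.

Given vectors $y_u\in\mathbb R^{\mathcal A}$, $u\in U$, define

$$\mu_v(a)=\frac1{\deg v}\sum_{e=(u,v)}\ \sum_{a':\,\pi_e(a')=a}y_{u,a'}.$$

If $v\in V$ is the endpoint of the edge in $\tau=(e,z)$, copy $\tau$ receives the resources

$$t_\tau(y)=\hat b-\sum_{a\in\mathcal A}\mu_v(a)\big(\hat b-b^{z(a)}\big). \tag{2}$$

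This is an affine function of $y$. Let $\Delta$ be the probability simplex in $\mathbb R^{\mathcal A}$.

*Lemma 1:*

(i) For $y\in\Delta^U$ we have $t_\tau(y)=\sum_l\theta_{\tau,l}b^l$, with probability vectors $\theta_\tau$ whose average over $\tau$ is uniform. In particular, $\sum_\tau t_\tau(y)=Tb$.

(ii) If the value is $1$, there is a $y$ for which all $y_u$ and all $\theta_\tau$ are unit coordinate vectors.

(iii) If the value is at most $\eta$, then $\sum_\tau\|t_\tau(y)-b\|\le TB\sqrt\eta$ for every $y\in\Delta^U$.

*Proof:* See Appendix A. ∎

## III. Optimal performance guarantees

Let $\Phi$ assign a nonnegative real number to each instance. We consider two kinds of guarantee, with tolerance $\delta=0$ unless stated otherwise.

- An algorithm *bounds* $\mathcal P$ within $\Phi$ if it returns $\underline J\in\mathbb Q\cup\{+\infty\}$ with $\underline J\le J^\star_{\mathcal P}$ and $J^\star_{\mathcal P}(\delta)\le\underline J+\Phi(\mathcal P)$.
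- It *solves* $\mathcal P$ within $\Phi$ if, whenever $\mathcal P$ is feasible, it returns $x\in X$ with $Hx\le b+\delta\mathbf 1$ and $c^\top x\le J^\star_{\mathcal P}+\Phi(\mathcal P)$.

Call $\Phi$ *extensive* if $\Phi(\mathcal P)\le T\,\Phi(\mathcal P_0)$ whenever $\mathcal P$ is a $T$-fold lift of $\mathcal P_0$. Examples are $m$ times the largest cost range of a subsystem, the sum of the $m$ largest such ranges, and $\varepsilon|J^\star_{\mathcal D}|$. Sums, minima and maxima of extensive bounds are extensive.

*Theorem 2:* Assume P ≠ NP. Let $\mathcal C$ be a class of instances closed under lifts, and let $\Phi$ be extensive. If a polynomial-time algorithm bounds or solves every instance of $\mathcal C$ within $\Phi$, with tolerance $\delta$, then

$$\Gamma_\delta(\mathcal P)\le\Phi(\mathcal P)\qquad\text{for every }\mathcal P\in\mathcal C.$$

For solving, it suffices that the algorithm succeed on instances with zero duality gap.

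*Proof:* See Appendix B. ∎

Thus the dual bound already satisfies any such guarantee. For example, on a class with nonnegative costs that is closed under lifts, no polynomial-time approximation ratio is smaller than the worst ratio $J^\star_{\mathcal P}/J^\star_{\mathcal D}$.

In applications the available subsystems are often prescribed. A *type* is a triple $(X,c,G)$, where $X$ and $c$ now describe one subsystem and $Gx$ lists its outputs. A subsystem of this type may have any coupling matrix $WG$ with $W\ge0$. Couplings of either sign are obtained by including a row and its negative in $G$. For a nonempty family $\mathcal F$ of types, put

$$\rho(\mathcal F)=\sup\ \Gamma_0(\mathcal P)/m\ \in[0,+\infty].$$

The supremum runs over *$\mathcal F$-instances*, those whose subsystems all have types in $\mathcal F$. The next assumption is needed only for the algorithms. It holds for every finite family.

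*Assumption 1:* The number of integer variables of a type, and their absolute values, are bounded uniformly over $\mathcal F$.

*Theorem 3:* Let $\mathcal F$ be any family of types and let $0\le\alpha<\rho(\mathcal F)$. Unless P = NP, no polynomial-time algorithm bounds or solves all $\mathcal F$-instances within $\alpha m$. If Assumption 1 holds and $\rho(\mathcal F)<\infty$, the dual value is computable in polynomial time and bounds them within $\rho(\mathcal F)m$.

*Proof:* See Appendix B. ∎

It remains to evaluate $\rho$ and to recover solutions. For a type and a point $\bar x\in\operatorname{conv}(X)$, a *repair* of $\bar x$ is a minimizer in

$$\ell(\bar x)=\min\{c^\top x-c^\top\bar x\mid x\in X,\ Gx\le G\bar x\}. \tag{3}$$

The *loss* of the type is the supremum of $\ell(\bar x)$ over segments joining two points of $X$. Let $\ell(\mathcal F)$ be the supremum of the losses in $\mathcal F$. Call a type *scalar* if $GX$ lies on a line.

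**Algorithm 1** Primal Recovery by Pairwise Repair

1. Solve $\mathcal P_{\rm LP}$. Write each component as a convex combination of points of $X_i$, using at most one point for each assignment of the integer variables.
2. Keep these points, reoptimize their weights, and take a basic optimal solution.
3. While some subsystem has two points $p,p'$ with weights $\theta,\theta'>0$, replace them by a repair of $(\theta p+\theta'p')/(\theta+\theta')$, with weight $\theta+\theta'$.
4. Return the remaining point of each subsystem.

The upper bound below follows from the familiar count of basic variables, as in [24], [7]. The new conclusion is its optimality among all efficient algorithms.

*Theorem 4:* Suppose that Assumption 1 holds and $\ell(\mathcal F)<\infty$. Algorithm 1 runs in polynomial time and returns a feasible $\hat x$ with

$$c^\top\hat x\le J^\star_{\mathcal D}+\ell(\mathcal F)\,m.$$

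If $\ell(\mathcal F)$ is also the supremum of the losses of the scalar types in $\mathcal F$, then $\rho(\mathcal F)=\ell(\mathcal F)$. In that case no polynomial-time algorithm has a smaller error per constraint, unless P = NP.

*Proof:* See Appendix B. ∎

*Example 2:* The theorem gives the following optimal constants.

1. *Packing types with rewards at most $\gamma$.* Here $0\in X$ and $Gx\ge0$, so $0$ is feasible in (3) and the loss is at most $\gamma$. A binary item of reward $\gamma$ is scalar and has loss $\gamma$. Hence $\rho=\gamma$.
2. *Lots with a minimum size.* Let $w\in\{0,1\}$ and $\beta w\le s\le w$, with $0<\beta\le1$. The output is $s$ and the reward is $Kw+rs$, with $K,r\ge0$. A repair loses nothing if $\bar s\ge\beta$, and otherwise must switch off. Hence $\rho=K+\beta r$.
3. *Piecewise linear costs.* Let $f$ be a rational, lower semicontinuous, piecewise linear function on a polytope of any dimension, with a fixed mixed integer representation. Let $\mathcal F$ consist of its restrictions by local linear constraints, with arbitrary linear coupling of its argument. A repair keeps the argument fixed, and restrictions to rational segments are scalar. Hence

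$$\rho=\sup_{t,t',\ 0\le\theta\le1}\ \big[f(\theta t+(1-\theta)t')-\theta f(t)-(1-\theta)f(t')\big].$$

*Remark 2:* For a general family, Theorem 3 identifies the optimal error for bounding the value. Outside the condition of Theorem 4, we do not prove that a feasible solution with that error can be found efficiently.

## IV. Application Example: Partial Shipments

### A. Model for the Optimization Problem

We use the model of [25, Sec. IV]. There are $m$ products with inventories $b_j\ge0$. Customer $i$ orders $D^i_j\ge0$ units of product $j$ and, if served, must receive a fraction $\beta$ of the total order. The subsystem is

$$w^i\in\{0,1\},\qquad0\le S^i_j\le w^iD^i_j,\qquad\sum_jS^i_j\ge\beta w^i\sum_jD^i_j. \tag{4}$$

The coupling constraints are $\sum_iS^i_j\le b_j$. The reward is $K^iw^i+\sum_jr^i_jS^i_j/D^i_j$, with nonnegative coefficients and with products that were not ordered omitted.

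### B. Applying the Results

*Theorem 5:* Fix a rational $\beta\in(0,1]$. Algorithm 1 solves the partial shipment problem within $m\gamma$ in polynomial time. For every $\varepsilon\in(0,1)$ and every $C$, it is NP-hard to solve it within $(1-\varepsilon)m\gamma$. This holds even when $K^i=1$, $r^i_j=0$, there are at least $m^C$ customers, and the duality gap is promised to be zero.

*Proof:* See Appendix B. ∎

The errors reported in [25] on random data are far below $m\gamma$. Unless P = NP, no efficient refinement of the method can turn those observations into a guarantee for the whole model.

## Appendix

### A. Proofs of Lemma 1 and Theorem 1

We use the following known result.

*Theorem 6 (hardness of label cover):* For every $\eta>0$ there is a fixed alphabet for which it is NP-hard to distinguish value $1$ from value at most $\eta$, even on graphs of bounded degree. Without the degree restriction, and again with a fixed alphabet, there is such a polynomial-time reduction from 3SAT formulas of size $n$ to instances with $n^{1+o(1)}$ edges.

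*Proof:* See [1], [23], [14] for the first statement and [21] for the second. ∎

*Proof:* [Lemma 1] For $y\in\Delta^U$, each $\mu_v$ is a probability vector, and (2) becomes $t_\tau=\sum_a\mu_v(a)b^{z(a)}$. Put $\theta_{\tau,l}=\sum_{a:z(a)=l}\mu_v(a)$. Its average over $z$ is $1/q$, which proves (i).

For (ii), let $y_u$ indicate the label of $u$ in a labeling that satisfies every edge. Each $\mu_v$ then indicates the label of $v$.

For (iii), label each $u$ according to $y_u$ and each $v$ according to $\mu_v$, independently. The expected fraction of satisfied edges at $v$ is $\|\mu_v\|^2$. Therefore

$$\frac1{|E|}\sum_v\deg(v)\,\|\mu_v\|^2\le\eta.$$

For uniformly random $z$, the vectors $b^{z(a)}-b$ are independent, have mean zero and have norm at most $B$. So the mean of $\|t_\tau-b\|^2$ over $z$ is at most $B^2\|\mu_v\|^2$. Average over the edges and apply the Cauchy–Schwarz inequality. ∎

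*Proof:* [Theorem 1] In this proof $X,c,H,b$ are the data of $\mathcal P_0$. Let $J_0$ be its dual value and $\lambda^\star$ an optimal multiplier. Fix $\alpha'$ with $\alpha k<\alpha'k<\Gamma_\delta(\mathcal P_0)$.

**Step 1: preparation.** A rational optimizer $\bar x$ of the convexification is a rational convex combination of vertices. Allowing repetitions, write $\bar x=\frac1q\sum_{l=1}^qx^l$ with rational $x^l\in X$. Put $b^l=Hx^l+b-H\bar x$. Then

$$Hx^l\le b^l,\qquad\frac1q\sum_lb^l=b,\qquad\frac1q\sum_lc^\top x^l=J_0. \tag{5}$$

Repeating the list makes $q$ as large as we wish without changing $B$.

By the optimality of $\lambda^\star$,

$$x\in\operatorname{conv}(X),\ Hx\le t\ \Longrightarrow\ c^\top x\ge J_0-\lambda^{\star\top}(t-b). \tag{6}$$

There is also a constant $\Lambda\ge\|\lambda^\star\|$ such that

$$x\in X,\ Hx\le t+\delta\mathbf 1\ \Longrightarrow\ c^\top x\ge J_0+\alpha'k-\Lambda\|t-b\|. \tag{7}$$

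To prove (7), we need only consider points of $X$ with $c^\top x\le J_0+\alpha'k$. They form a compact set, and none satisfies $Hx\le b+\delta\mathbf 1$. On this set the positive part of $Hx-b-\delta\mathbf 1$ therefore has norm at least some $r>0$. The hypothesis of (7) then forces $\|t-b\|\ge r$. Any $\Lambda\ge(J_0+\alpha'k-\min_Xc^\top x)/r$ will do.

Choose $\eta>0$ with

$$\Lambda B\sqrt\eta\le(\alpha'-\alpha)k/2, \tag{8}$$

and take a label cover instance from Theorem 6.

**Step 2: part (a).** Use subsystems $y_u\in\Delta$ of zero cost, and copies $x^\tau\in X$ subject to

$$Hx^\tau\le t_\tau(y). \tag{9}$$

On $\Delta^U$ this reads $Hx^\tau+\sum_a\mu_v(a)(b-b^{z(a)})\le b$. It has the form required in Definition 1, with $m=Tk$.

By (6) and Lemma 1(i), the convexification has value at least $TJ_0$. By (5), this value is attained, for any $y\in\Delta^U$, at

$$x^\tau=\sum_l\theta_{\tau,l}\,x^l. \tag{10}$$

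So the instance is a lift. If the label cover value is $1$, Lemma 1(ii) puts all the points (10) in $X$, and the gap is zero.

If the value is at most $\eta$, combine (7), (8) and Lemma 1(iii). Every point feasible with tolerance $\delta$ costs at least

$$T\big(J_0+\alpha'k-\Lambda B\sqrt\eta\big)>TJ_0+\alpha m.$$

This proves (a). For (b), we simulate the simplices by subsystems of $\mathcal P_0$.

**Step 3: a subsystem that acts as a switch.** We claim that there are a subsystem $i$ and a strictly positive $\lambda\in\mathbb R^k$ such that $H_ix$ is not constant on the minimizers of $c_i^\top x+\lambda^\top H_ix$ over $\operatorname{conv}(X_i)$.

Suppose not. For every $i$ and $\lambda>0$, exactly one of the finitely many pairs $(H_ix,c_i^\top x)$ given by vertices is then minimizing. This pair is locally constant in $\lambda$, hence constant on the open orthant. So a single vertex $x_i^\circ$ is a minimizer for all $\lambda>0$, and by continuity for all $\lambda\ge0$.

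Taking $\lambda=0$ shows that $x_i^\circ$ minimizes the cost. Sending one coordinate of $\lambda$ to infinity shows that it minimizes the corresponding entry of $H_ix$. Thus $x^\circ$ is feasible for $\mathcal P_0$ and costs at most $c^\top\bar x=J_0$. This contradicts $\Gamma_\delta(\mathcal P_0)>0$ and proves the claim.

Denote the subsystem by $(X_*,c_*,H_*)$. Choose a row $h$ of $H_*$, say row $j$, that is not constant on the face of minimizers. Let $p^0$ and $p^1$ be vertices of that face that minimize and maximize $hx$. Put $g=hp^1-hp^0>0$ and

$$\xi(x)=\frac{hx-hp^0}{g},\qquad\varphi(x)=(c_*+H_*^\top\lambda)^\top(x-p^0).$$

Then $\varphi(p^0)=\varphi(p^1)=0$. For some constant $L\ge0$,

$$\varphi\ge0\quad\text{and}\quad\xi\ge-L\varphi\qquad\text{on }\operatorname{conv}(X_*). \tag{11}$$

Indeed, both functions are affine, there are finitely many vertices, and $\xi\ge0$ at those with $\varphi=0$.

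**Step 4: the assembled instance.** Let $R$ be a positive integer, chosen below, and put $R_u=R\deg u$. For each $u\in U$ and $a\in\mathcal A$, introduce $R_u$ switches $x_{u,a,1},\dots,x_{u,a,R_u}\in X_*$. In (9), replace $y$ by the affine expressions

$$y_{u,a}=\frac1{R_u}\sum_{i=1}^{R_u}\xi(x_{u,a,i}).$$

For each $u$, add the $k$ coupling constraints

$$\sum_{a,i}H_*x_{u,a,i}\le R_u\big(H_*p^1+(|\mathcal A|-1)H_*p^0\big). \tag{12}$$

Now $m=k(T+|U|)$. Move all variables in (9) to the left. Since $\hat b\ge b^l$, each switch enters each row through a nonnegative multiple of $h$, with factor at most $B/(Rg)$. For $R\ge B/g$, the instance is therefore assembled from $\mathcal P_0$.

Consider switches in $\operatorname{conv}(X_*)$ that satisfy (12) with tolerance $\delta'\in\{0,\delta\}$. Let $s_u\ge0$ be the slack of the relaxed constraint, and define

$$\kappa=c_*^\top\big(p^1+(|\mathcal A|-1)p^0\big),\qquad e_u=\sum_{a,i}\varphi(x_{u,a,i})+\lambda^\top s_u\ge0.$$

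Substituting the definitions of $\varphi$ and $s_u$ gives

$$\sum_{a,i}c_*^\top x_{u,a,i}=R_u\kappa+e_u-\delta'\|\lambda\|_1. \tag{13}$$

The excess cost $e_u$ controls the distance from $y_u$ to $\Delta$. By (11), the negative parts of the entries of $y_u$ sum to at most $Le_u/R_u$. Row $j$ of (12) gives

$$\sum_ay_{u,a}-1=\frac{\delta'-s_{u,j}}{R_ug},\qquad0\le s_{u,j}\le\frac{e_u}{\lambda_j}.$$

The $\ell_1$-distance from any vector to $\Delta$ is at most twice the sum of its negative parts, plus the absolute deviation of its sum from $1$. Hence there are $\tilde y_u\in\Delta$ with

$$\|y_u-\tilde y_u\|_1\le\frac{L'(e_u+\delta')}{R_u},\qquad L'=2L+\frac{1+1/\lambda_j}{g}.$$

Each $v$ is associated with $\deg(v)q^{|\mathcal A|}$ copies. So (2) yields

$$\sum_\tau\|t_\tau(y)-t_\tau(\tilde y)\|\le Bq^{|\mathcal A|}\sum_u\deg(u)\,\|y_u-\tilde y_u\|_1.$$

Require also that $R\ge\Lambda Bq^{|\mathcal A|}L'$. Then

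$$\Lambda\sum_\tau\|t_\tau(y)-t_\tau(\tilde y)\|\le\sum_u(e_u+\delta'). \tag{14}$$

**Step 5: its optimal values.** Put $J_1=TJ_0+R|E|\kappa$. Given any labeling of $U$, set $x_{u,a,i}=p^1$ if $a$ is the label of $u$, and $x_{u,a,i}=p^0$ otherwise. Then (12) is tight and $y_u$ indicates the label. Together with (10), this is a feasible point of the convexification with cost $J_1$.

Conversely, take any feasible point of the convexification. Apply (6), (13) and (14) with $\delta'=0$, and Lemma 1(i) at $\tilde y$. Its cost is at least

$$J_1+\sum_ue_u-\|\lambda^\star\|\sum_\tau\|t_\tau(y)-t_\tau(\tilde y)\|\ \ge\ J_1.$$

Thus $J^\star_{\mathcal D}=J_1$. If the label cover value is $1$, a satisfying labeling makes the point constructed above feasible for $\mathcal P$ itself. The gap is then zero.

Suppose that the value is at most $\eta$. Apply (7), (13) and (14) with $\delta'=\delta$, and Lemma 1(iii) at $\tilde y$. Every point feasible with tolerance $\delta$ costs at least

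$$J_1+T\big(\alpha'k-\Lambda B\sqrt\eta\big)-|U|\,\delta\,(1+\|\lambda\|_1).$$

We have $|U|\le|E|\le T/q$. By (8), this cost exceeds $J_1+\alpha k(T+|U|)$ provided that

$$q(\alpha'-\alpha)k/2>\alpha k+\delta(1+\|\lambda\|_1).$$

The constants $\Lambda,B,\eta,\mathcal A,\lambda,L'$ do not change when the list in Step 1 is repeated. We can therefore choose $q$ first and $R$ afterwards. This proves (1) in class (b).

**Step 6: sizes.** In both constructions $m=\Theta(|E|)$. In the second, $|I|=\Theta(R|E|)$, and every sufficiently large $R$ is admissible. Constant $R$ gives $|I|=O(m)$, and on graphs of bounded degree it gives the properties in Remark 1. Polynomial $R$ gives $|I|\ge m^C$.

With the second reduction of Theorem 6, $m\le n^{1+o(1)}$. An algorithm with the running time stated in Theorem 1 would then decide 3SAT formulas of size $n$ in time $2^{o(n)}$. So would a polynomial-time algorithm applied with $R=\Theta(2^{m^{1-\varepsilon}})$. By the sparsification lemma, either contradicts the Exponential Time Hypothesis [17]. ∎

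### B. Proofs of Theorems 2 to 5

An algorithm with error at most $\alpha m$ and tolerance $\delta$ decides (1). A bounding algorithm returns $\underline J\le J^\star_{\mathcal D}$ in the first case and $\underline J>J^\star_{\mathcal D}$ in the second. For a solving algorithm, run it for its allotted time. Then check whether its output is feasible with tolerance $\delta$ and costs at most $J^\star_{\mathcal D}+\alpha m$. This test succeeds exactly in the first case, and it uses the guarantee only on instances with zero gap.

*Proof:* [Theorem 2] Suppose that $\Gamma_\delta(\mathcal P_0)>\Phi(\mathcal P_0)$ for some $\mathcal P_0\in\mathcal C$. Choose a rational $\alpha$ with $\Phi(\mathcal P_0)<\alpha k<\Gamma_\delta(\mathcal P_0)$. Every lift belongs to $\mathcal C$ and satisfies $\Phi(\mathcal P)\le T\Phi(\mathcal P_0)\le\alpha m$. The algorithm therefore decides (1), contrary to Theorem 1(a). ∎

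*Proof:* [Theorem 3] Increasing $\alpha$ slightly, assume that it is positive and rational. Some $\mathcal F$-instance $\mathcal P_0$ has $\Gamma_0(\mathcal P_0)>\alpha k$. Every instance assembled from it is an $\mathcal F$-instance, so Theorem 1(b) gives the first claim.

Under Assumption 1, each $X_i$ is a union of boundedly many explicitly given polytopes. The disjunctive formulation [3] makes $\mathcal P_{\rm LP}$ a linear program of polynomial size. Its error is at most $\rho(\mathcal F)m$ by definition. ∎

*Proof:* [Theorem 4] The disjunctive formulation supplies the combinations in line 1. The program in line 2 has value $J^\star_{\mathcal D}$. Apart from nonnegativity it has $|I|+m$ constraints, so a basic solution has at most $|I|+m$ positive weights. Line 3 therefore makes at most $m$ repairs.

A repair preserves the coupling constraints, since $H_i=W_iG_i$ with $W_i\ge0$. It raises the cost by at most $(\theta+\theta')\ell(\mathcal F)\le\ell(\mathcal F)$. Each subsystem undergoes boundedly many repairs, each consisting of boundedly many linear programs. This proves the first claim, and also $\rho(\mathcal F)\le\ell(\mathcal F)$.

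For the converse, take a scalar type. The function (3) is lower semicontinuous on $\operatorname{conv}(X)$, by compactness of $X$. It therefore suffices to prove $\rho(\mathcal F)\ge\ell(\bar x)$ for rational $\bar x$. If $GX$ is a single point, then $\ell(\bar x)\le0$ and there is nothing to prove. Otherwise write $Gx=G\bar x+s(x)d$, where $s$ is affine and some $d_j>0$.

If $d\ge0$, then $Gx\le G\bar x$ is equivalent to its $j$th row. One subsystem with this single constraint has gap at least $\ell(\bar x)$.

If instead $d_{j'}<0$ for some $j'$, take $n$ subsystems. Use row $j$ to impose $s(x_i)\le0$ for each $i$, and row $j'$ to impose $\sum_is(x_i)\ge0$. These $n+1$ constraints force $Gx_i=G\bar x$ for every $i$. The point $x_i=\bar x$ is feasible for the convexification, so the gap is at least $n\ell(\bar x)$. Let $n\to\infty$.

The final assertion now follows from Theorem 3. ∎

*Proof:* [Theorem 5] The subsystems (4) are packing types with one binary variable, so Theorem 4 gives the upper bound.

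For hardness, take a knapsack instance from Corollary 1, with $\delta=0$ and a rational $\alpha\in(1-\varepsilon,1)$. Let it have $m'$ constraints, coefficients $a_{ji}$ and capacities $b_j$. Make each item a customer with $K^i=1$, $r^i_j=0$ and $D^i_j=a_{ji}$. Add a product $0$ with

$$b_0=0,\qquad D^i_0=\frac{1-\beta}{\beta}\sum_{j=1}^{m'}a_{ji}.$$

Every feasible point has $S^i_0=0$, and (4) then forces $S^i_j=w^ia_{ji}$ for $j\ge1$. The same holds for $w^i\in[0,1]$, which describes the convex hull of (4). The primal and dual values therefore coincide with those of the knapsack instance.

Here $\gamma=1$ and $m=m'+1$, and $(1-\varepsilon)(m'+1)\le\alpha m'$ for large $m'$. Theorem 1(b) supplies the required number of customers. An algorithm with the stated error on instances with zero gap would thus decide (1). ∎
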